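\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Derivation of the Non-smooth Bifurcations\\ of a Square-Root Mean Field System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Nicola and Campbell showed that a planar mean field model of adapting neurons, with a square-root firing rate, is organized by two co-dimension 2 points. At one a saddle-node equilibrium reaches the switching manifold. At the other a Hopf equilibrium does so, provided adaptation is slower than the synapse. The points merge when the two time constants agree. We give a shorter proof. While the network fires, the model is a scalar oscillator, and each of these bifurcations is the vanishing of two or three of its mass, damping and stiffness. The proof needs no weak coupling expansion, only a switching manifold that is the graph of a concave, initially increasing $C^3$ function. As a supplement, for slow adaptation and a smooth switching manifold, we prove that homoclinic orbits exist between the two points and slightly beyond, and that grazing cycles exist near the Hopf collision. We do not determine the number or stability of the non-smooth cycles.
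\end{abstract}

\section{Introduction}

Two-dimensional integrate and fire neurons combine a voltage equation with one adaptation variable. The Izhikevich, adaptive exponential (AdEx), quartic and adapting leaky (LIF) models are all of this kind. A large all-to-all network of such neurons can be approximated by two differential equations, for the synaptic gating variable and the mean adaptation \cite{NC13}. The firing rate in these equations is zero on one side of a switching manifold, and in the reduced model it grows like a square root on the other.

The bifurcations of the reduced model were found by Nicola and Campbell \cite{NC14}. Their main result is that the saddle-node and Hopf curves each end in a collision with the switching manifold, that the boundary equilibrium bifurcation (BEB) at rheobase changes type at these two points, and that the points can coalesce. To obtain it they truncate a weak coupling expansion and solve a quadratic for the equilibria. They then substitute the radicals into the trace and determinant of the Jacobian, square to find the Hopf curve, and intersect the resulting curves. Their description of the limit cycles rests mainly on simulation. An expanded version appeared as \cite{NC16}; our comparisons refer to the 2014 text. Prompted by this model, Simpson \cite{Simpson} proved a Hopf-like theorem for square-root singularities. It requires a focus on the smooth side of the manifold, where the present system has a node.

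Here we replace the calculation by one differentiation. It produces a scalar oscillator whose damping and stiffness are increasing functions that differ by an affine function. Everything is read off from this, without solving for an equilibrium or making an approximation. Passing to a second order equation is a classical device, and our use of convexity follows Touboul's treatment of a single neuron \cite{Touboul}.

Section 2 derives the oscillator, and Sections 3 and 4 complete the proof. As \cite{NC14} has no numbered theorem, we collect its analytical bifurcation results, in exact form, as Theorem~\ref{main}. Section 5 is not needed for that theorem. It proves several of the statements about cycles that \cite{NC14} supports numerically.

\section{The Mean Field System}

\subsection{The Reduced Equations}

On the forward invariant quadrant $s,w\ge0$, the reduced system of \cite{NC14} is
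\begin{equation}\label{mf}
\dot s=-\frac{s}{\tau_s}+\hat sR,\qquad
\dot w=-\frac{w}{\tau_w}+\hat wR,\qquad
R=\sqrt{\max(H,0)},\qquad H=I-I_{rh}+\phi(gs)-w .
\end{equation}
The constants $\tau_s,\tau_w,\hat s,\hat w$ and the coupling $g$ are positive, $I$ is the applied current, and $I_{rh}$ is the rheobase. The switching manifold is $\Sigma=\{H=0\}$, and the firing region is $\{H>0\}$. Our standing assumption is that
\begin{equation}\label{hyp}
\phi \text{ is } C^3 \text{ and concave near } [0,\infty),\qquad \phi(0)=0,\qquad c:=\phi'(0)>0 .
\end{equation}

For a neuron with voltage nonlinearity $F$ and synaptic reversal potential $e_r$,
\[
\phi(z)=I_{rh}+\min_v\{F(v)+z(e_r-v)\}.
\]
This is a minimum of affine functions of $z$, so it is concave. Its derivative is $e_r-v^*(z)$, where $v^*$ is the minimizer. For the LIF, Izhikevich, AdEx and quartic models respectively,
\begin{equation}\label{models}
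v^*(z)=v_{peak},\qquad \frac{\alpha+z}{2},\qquad \log(1+z),\qquad \Big(\frac{z+2a}{4}\Big)^{1/3}\quad(a>0).
\end{equation}
The condition $c>0$ says that the synapse is excitatory, as is assumed in \cite{NC14}. The weak coupling truncation used there is the special case
\begin{equation}\label{quad}
\phi(z)=cz-\tfrac12\kappa z^2,\qquad \kappa={v^*}'(0)\ge0 .
\end{equation}

\subsection{An Equivalent Oscillator}

Put
\[
\lambda_s=\tau_s\hat s,\quad \lambda_w=\tau_w\hat w,\quad \gamma=\frac{\tau_s}{\tau_w},\quad \mu=I-I_{rh},\quad b=c\lambda_s,\quad
g^*=\frac{\lambda_w}{b},\quad \bar g=\frac{\hat w}{c\hat s}=\gamma g^* .
\]
Let $x=s/\lambda_s$, $y=w/\lambda_w$ and $f(x)=\phi(g\lambda_sx)$, and measure time in units of $\tau_s$. Then
\begin{equation}\label{xy}
\dot x=R-x,\qquad \dot y=\gamma(R-y),\qquad H=\mu+f(x)-\lambda_wy .
\end{equation}
In the firing region $R=x+\dot x$ and $\lambda_wy=\mu+f(x)-R^2$, so $(x,\dot x)$ are coordinates there. Differentiating the second relation gives
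\[
f'(x)\dot x-2R(\dot x+\ddot x)=\gamma\big(\lambda_wR-\mu-f(x)+R^2\big).
\]
On substituting $R=x+\dot x$, this becomes
\begin{equation}\label{osc}
\boxed{\,2R\,\ddot x+D(x)\,\dot x+(2+\gamma)\dot x^2+\gamma\big(m(x)-\mu\big)=0,\,}
\end{equation}
where
\[
m(x)=x^2+\lambda_wx-f(x),\qquad D(x)=2(1+\gamma)x+\gamma\lambda_w-f'(x).
\]
We regard $2R$ as a mass, $D$ as a damping and $\gamma m'$ as a stiffness. Since $f''\le0$ and $f'(0)=bg$, three facts are immediate:
\begin{gather}
m''\ge2,\qquad D'\ge2; \tag{A}\\
m(0)=0,\qquad m'(0)=b(g^*-g),\qquad D(0)=b(\bar g-g); \tag{B}\\
D(x)-m'(x)=2\gamma(x-r_B),\qquad\text{where } r_B=\frac{\lambda_w(1-\gamma)}{2\gamma}. \tag{C}
\end{gather}

\section{Analytical Results}

\subsection{Equilibria and Their Linear Stability}

An equilibrium of \eqref{xy} has $x=y=R$. The non-firing state $e_0=(0,0)$ is therefore an equilibrium exactly when $\mu\le0$. For $\mu<0$ it is a stable node, with eigenvalues $-1$ and $-\gamma$. By \eqref{osc}, the firing equilibria are the points $(r,r)$ with $r>0$ and $m(r)=\mu$, and their eigenvalues $\zeta$ satisfy
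\begin{equation}\label{char}
2r\,\zeta^2+D(r)\,\zeta+\gamma m'(r)=0 .
\end{equation}
By (A), there is at most one such point with $m'>0$ and at most one with $m'<0$. Call them $e_+$ and $e_-$, with rates $r_+$ and $r_-$. By \eqref{char}, $e_-$ is a saddle, while $e_+$ is a sink if $D(r_+)>0$ and a source if $D(r_+)<0$.

If $g\le g^*$, then $m$ increases from $0$ to $\infty$. So $e_+$ exists exactly for $\mu>0$, and there is no other firing equilibrium.

\subsection{The Saddle-Node Condition}

If $g>g^*$, then (A) and (B) show that $m'$ has a single zero $r_{SN}$, and that $m(r)\ge r^2-b(g-g^*)r$. With $\mu_{SN}=m(r_{SN})$ we get
\begin{equation}\label{snb}
0<r_{SN}\le\tfrac12b(g-g^*),\qquad -\tfrac14b^2(g-g^*)^2\le\mu_{SN}<0 .
\end{equation}
The function $m$ falls from $0$ to $\mu_{SN}$ and then rises to $\infty$. Hence there is no firing equilibrium for $\mu<\mu_{SN}$, both $e_\pm$ exist for $\mu_{SN}<\mu<0$, and only $e_+$ remains for $\mu\ge0$.

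At $\mu_{SN}$ the two merge. By (C), the zero eigenvalue is simple unless $r_{SN}=r_B$. When it is simple, the bifurcation is a non-degenerate saddle-node. Indeed, on the null direction $\dot x=0$ we have $\ddot x=\gamma(\mu-m(x))/(2x)$. At the fold its $\mu$-derivative is $\gamma/(2r_{SN})\neq0$, and its second $x$-derivative is $-\gamma m''/(2r_{SN})\ne0$.

\subsection{The Andronov-Hopf Condition}

If $g\le\bar g$, then $D>0$ on $(0,\infty)$ and $e_+$ is always a sink. If $g>\bar g$, then $D$ has a single zero $r_{AH}$, and (A)--(C) give
\begin{equation}\label{ahb}
0<r_{AH}\le\tfrac12b(g-\bar g),\qquad m'(r_{AH})=2\gamma(r_B-r_{AH}).
\end{equation}
Put $\mu_{AH}=m(r_{AH})$. There are two cases.

If $r_{AH}\ge r_B$, then $m'(r_{AH})\le0<m'(r_+)$. Thus $r_+>r_{AH}$, and $e_+$ is again always a sink. This is the only possibility when $\tau_w\le\tau_s$, since then $r_B\le0$.

If $r_{AH}<r_B$, then $r_{AH}$ lies on the increasing branch of $m$. So $e_+$ is a source for $\mu<\mu_{AH}$ and a sink for $\mu>\mu_{AH}$. At $\mu_{AH}$, \eqref{char} gives $\zeta=\pm i\omega$, with
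\begin{equation}\label{omega}
\omega^2=\gamma^2\Big(\frac{r_B}{r_{AH}}-1\Big),\qquad
\frac{d\operatorname{Re}\zeta}{d\mu}=-\frac{D'(r_{AH})}{4r_{AH}\,m'(r_{AH})}<0 .
\end{equation}
The eigenvalues cross the imaginary axis transversally, so this is a Hopf bifurcation. This case holds whenever $\bar g<g\le g^*$, and then $\mu_{AH}>0$, because $m'>0$ on $(0,\infty)$.

\subsection{The Bogdanov-Takens Condition and Explicit Formulas}

As in \cite{NC14}, a Bogdanov-Takens (BT) point means a firing equilibrium with a double zero eigenvalue. By (C), there is one exactly when $r_B>0$ and $m'(r_B)=0$. Its rate is then $r_B=r_{SN}=r_{AH}$.

In the quadratic case \eqref{quad}, put $A=1+\kappa\lambda_s^2g^2/2$. Then $m(r)=Ar^2-b(g-g^*)r$ and $D(r)=2(A+\gamma)r-b(g-\bar g)$, so
\begin{equation}\label{explicit}
\mu_{SN}=-\frac{b^2(g-g^*)^2}{4A},\qquad
r_{AH}=\frac{b(g-\bar g)}{2(A+\gamma)},\qquad
\mu_{AH}=Ar_{AH}^2-b(g-g^*)r_{AH}.
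\end{equation}
These are the curves (35) and (37) of \cite{NC14}. The BT condition is
\begin{equation}\label{bt}
m'(r_B)=\kappa\lambda_s^2r_B\,g^2-bg+\lambda_w/\gamma=0 .
\end{equation}
For $\kappa>0$ and $\gamma<1$ it has two, one or no positive roots, according as $c^2\gamma^2-2\kappa(1-\gamma)\lambda_w^2$ is positive, zero or negative. In particular it has none for large $\tau_w$.

Between two roots we have $D(r_B)=m'(r_B)<0$, so $r_{AH}>r_B$. On that interval $\mu_{AH}$ marks a saddle with zero trace, not a Hopf point. This exception should be added to the summary in \cite[Section 3.3]{NC14}, where it is lost in squaring.

\section{Non-Smooth Bifurcations}

\subsection{Boundary Equilibria ($I=I_{rh}$)}

An equilibrium on $\Sigma$ has $R=0$, so it is the origin and $\mu=0$.

If $g\le g^*$, then $r_+\to0$ as $\mu\downarrow0$. Thus $e_0$ continues as $e_+$, which is a \emph{persistence} BEB. By (B), the emerging equilibrium is a sink if $g\le\bar g$ and a source if $g>\bar g$. For $g\neq\bar g$ it is initially a node, since the discriminant of \eqref{char} tends to $D(0)^2$.

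If $g>g^*$, then $r_-\to0$ as $\mu\uparrow0$. The saddle $e_-$ and the node $e_0$ meet and disappear, which is a \emph{non-smooth saddle-node} BEB.

\subsection{The Two Co-dimension 2 Points ($I=I_{rh}$, $g=g^*$ or $g=\bar g$)}

By \eqref{snb}, $(r_{SN},\mu_{SN})\to(0,0)$ as $g\downarrow g^*$. The saddle-node equilibrium thus collides with $\Sigma$. If $\tau_w>\tau_s$, then \eqref{ahb} shows in the same way that the Hopf equilibrium collides with $\Sigma$ as $g\downarrow\bar g$.

Both values of $g$ are tangencies. At $\mu=0$ the slope of $\Sigma$ at the origin of the $(x,y)$ plane is $g/g^*$. It equals $1$, the slope of the line of equilibria, exactly when $g=g^*$. It equals $\gamma$, the slope of the vector multiplying $R$ in \eqref{xy}, exactly when $g=\bar g$.

\subsection{The Co-dimension 3 Point ($\tau_w=\tau_s$)}

Since $\bar g=\gamma g^*$, the two points coincide exactly when $\tau_w=\tau_s$. By co-dimension we mean the number of independent defining conditions. To count these, fix $\tau_s,\hat s,\hat w$ and label the equilibria in $\{H\ge0\}$ by $(r,g,\tau_w)$, with $\mu=m(r)$. By (B), the Jacobian of
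\[
(r,g,\tau_w)\longmapsto\big(2r,\ D(r),\ m'(r)\big)
\]
at $r=0$ is triangular, with diagonal $(2,-b,\hat w)$. The three functions are therefore local coordinates. The saddle-node collision is $r=m'=0$, the Hopf collision is $r=D=0$, and their coalescence is $r=D=m'=0$. These have co-dimensions 2, 2 and 3. The half-axis $D=m'=0$, $r>0$ is a curve of BT points ending at the co-dimension 3 point.

We have now proved every part of the following.

\begin{theorem}\label{main}
Consider \eqref{mf} under assumption \eqref{hyp}, and write $I_{SN}=I_{rh}+\mu_{SN}$ and $I_{AH}=I_{rh}+\mu_{AH}$.
\begin{enumerate}
\item The equilibrium $e_0$ exists exactly for $I\le I_{rh}$, and is a stable node for $I<I_{rh}$. If $g\le g^*$, the only firing equilibrium is $e_+$, for $I>I_{rh}$. If $g>g^*$, the firing equilibria are born at $I_{SN}<I_{rh}$, in a saddle-node bifurcation that is non-degenerate except at BT points. Then $e_+$ exists for $I>I_{SN}$, and the saddle $e_-$ for $I_{SN}<I<I_{rh}$.

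\item If $g>\bar g$ and $r_{AH}<r_B$, then $e_+$ is a source below $I_{AH}$, has a Hopf bifurcation there, and is a sink above. This holds, with $I_{AH}>I_{rh}$, whenever $\bar g<g\le g^*$. Otherwise $e_+$ is always a sink. BT points occur exactly when $r_{AH}=r_B$ and $I=I_{AH}$. If $\tau_w\le\tau_s$ there are no Hopf or BT points.

\item Equilibria meet $\Sigma$ only at the origin, when $I=I_{rh}$. The BEB is a non-smooth saddle-node for $g>g^*$. For $g\le g^*$ it is a persistence, to a sink if $g\le\bar g$ and to a source if $g>\bar g$.

\item The saddle-node curve ends at the co-dimension 2 point $(g^*,I_{rh})$, where its equilibrium reaches $\Sigma$. This is the only $g$ at which equilibria reach $\Sigma$ tangentially.

\item If $\tau_w>\tau_s$, the Hopf curve ends at the co-dimension 2 point $(\bar g,I_{rh})$, where its equilibrium reaches $\Sigma$. This is the only $g$ at which $(\hat s,\hat w)$ is tangent to $\Sigma$ at the origin.

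\item The two points coalesce exactly when $\tau_w=\tau_s$, at a co-dimension 3 point where a branch of BT equilibria reaches $\Sigma$.
\end{enumerate}
In the quadratic case \eqref{quad}, the curves and BT points are given by \eqref{explicit} and \eqref{bt}.
\end{theorem}

\section{Cycles Near the Non-Smooth Bifurcations}

In this supplementary section $\phi$ is also assumed to be $C^\infty$, as it is in \eqref{models} and \eqref{quad}. The vector field is not Lipschitz on $\Sigma$, and we never assume uniqueness of solutions there. A \emph{complete solution} is one that is defined and bounded for all real $t$. A \emph{cycle} is a non-constant periodic solution that traces a simple closed curve once per period.

\subsection{Criticality of the Hopf Bifurcation}

At a Hopf point put $r=r_{AH}$ and $\xi=x-r$, and expand \eqref{osc} as $\ddot\xi=-\omega^2\xi+\sum_{i+j\ge2}G_{ij}\xi^i\dot\xi^j$. By the standard formula \cite[(3.4.11)]{GH}, the first Lyapunov coefficient has the sign of
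\[
L=G_{21}+3\omega^2G_{03}+G_{11}\big(G_{02}+G_{20}/\omega^2\big).
\]
If $L>0$ the bifurcation is subcritical: small unstable cycles exist on the side where the equilibrium is a sink. Comparing coefficients in \eqref{osc}, with $R=r+\xi+\dot\xi$, gives
\begin{gather*}
rG_{20}=\omega^2-\tfrac14\gamma m'',\qquad rG_{11}=\omega^2-\tfrac12D',\qquad rG_{02}=-1-\tfrac12\gamma,\\
rG_{21}=\tfrac14f'''-G_{11}-G_{20},\qquad rG_{03}=-G_{02},
\end{gather*}
with all derivatives taken at $r$. Hence
\[
r^2L=(1+\gamma)\omega^2+\frac{D'}{2}\Big(1+\frac\gamma2+\frac{\gamma m''}{4\omega^2}\Big)+\frac{rf'''}{4}.
\]
Only the last term can be negative. As $g\downarrow\bar g$ it tends to $0$, while $\omega\to\infty$ by \eqref{omega}. This proves:

\begin{proposition}\label{sub}
If $\tau_w>\tau_s$, the Hopf bifurcation is subcritical for $g$ close to $\bar g$. If $\phi'''\ge0$, as for all four models in \eqref{models}, every Hopf bifurcation is subcritical.
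\end{proposition}

\subsection{Absence of Bursting}

On a non-constant periodic solution $x$ is not identically zero, and $\dot x\ge-x$ then gives $x>0$. At an extremum of $x$ we have $R=x>0$, so \eqref{osc} applies. The solution cannot pass through a firing equilibrium, and so
\begin{equation}\label{ext}
m(\min x)<\mu<m(\max x).
\end{equation}
This is impossible if $g\le g^*$ and $\mu\le0$.

For any complete solution, let $u(t)=\gamma\int_0^\infty e^{-\gamma\sigma}x(t-\sigma)\,d\sigma$. The function $y-\gamma x-(1-\gamma)u$ is a bounded solution of $\dot z=-\gamma z$, so it vanishes. Thus, on both sides of $\Sigma$,
\[
\dot u=\gamma(x-u),\qquad \dot x=\rho(x,u)-x,\qquad
\rho(x,u)=\sqrt{\max\big(\mu+f(x)-\gamma\lambda_wx-(1-\gamma)\lambda_wu,\,0\big)} .
\]
For $\xi>0$, the sign of $\rho(\xi,\xi)-\xi$ is that of $\mu-m(\xi)$.

Suppose $\gamma\ge1$, so that $\rho$ is non-decreasing in $u$. Since $u$ is an average of $x$, a non-constant periodic solution would have $0<\min u<\max u<\max x$. At an extremum of $u$ we have $\ddot u=\gamma(\rho(u,u)-u)$, so $m(\min u)\le\mu\le m(\max u)$. At the maximum of $x$ we have $x=\rho(x,u)\le\rho(x,x)$, so $m(\max x)\le\mu$. This contradicts the strict convexity of $m$.

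Suppose instead that $g\le\bar g$. Then $f'\le\gamma\lambda_w$, so $\rho$ is non-increasing in $x$. The Li\'enard-type energy
\[
E=\tfrac12(x-u)^2+\frac1\gamma\int_0^u\big(\xi-\rho(\xi,\xi)\big)\,d\xi
\]
satisfies
\[
\dot E=(x-u)\big(\rho(x,u)-\rho(u,u)\big)-(1+\gamma)(x-u)^2\le-(1+\gamma)(x-u)^2 .
\]
A periodic or homoclinic solution must therefore have $x\equiv u$, and be constant. In summary:

\begin{proposition}\label{none}
There is no non-constant periodic solution if $\tau_w\le\tau_s$, or if $g\le\bar g$, or if $g\le g^*$ and $I\le I_{rh}$. If $g\le\bar g$ there is also no homoclinic orbit.
\end{proposition}

\subsection{Limits of Cycles}

From now on $\gamma<1$, so $x-u$ is a positive multiple of $x-y$. We use three elementary observations.

\begin{itemize}
\item[(i)] Since $R^2\le|\mu|+bgx$, there is a $K$, locally uniform in the parameters, such that $R\le x/2$ for $x\ge K$. So forward solutions are bounded, and complete solutions lie in $[0,K]^2$. By the Arzel\`a--Ascoli theorem, complete solutions with convergent parameters have a subsequence converging, locally uniformly in $t$, to a complete solution.

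\item[(ii)] If $x-u$ changes sign finitely often on a complete solution, that solution tends to an equilibrium as $t\to\infty$ and as $t\to-\infty$. Indeed, $u$ is eventually monotone and so converges. Since $\ddot u$ is bounded, $\dot u\to0$, and hence $x$ and $y$ converge too.

\item[(iii)] A hyperbolic sink or source in the firing region has a neighbourhood that no cycle enters, uniformly for nearby parameters. This follows from a quadratic Lyapunov function.
\end{itemize}

Let $\mu>0$. On the diagonal $x=u>0$, the derivative of $x-u$ has the sign of $\mu-m(x)$. Each of the pieces $x<r_+$ and $x>r_+$ is thus crossed transversally and in one direction only. By the Jordan curve theorem a cycle meets each piece at most once. So $x-u$ has at most two zeros per period.

Now take a convergent sequence of cycles, with $g_n\to g>0$ and $0<\mu_n\to\mu$, whose periods converge in $[0,\infty]$. If the limiting period is finite, the limit is periodic or constant. If it is infinite, $x-u$ changes sign at most twice on the limit, and (ii) applies.

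Suppose also that $\mu>0$ and the limit is not constant. It cannot tend to $e_+$, the only equilibrium. For a sink or source this is (iii), and for eigenvalues $\pm i\omega$ it would cross the diagonal infinitely often. Hence it is periodic, with two transversal crossings per period. Its two arcs lie on opposite sides of the diagonal and $u$ is strictly monotone on each, so it is a cycle. We have shown:

\begin{lemma}\label{lim}
Let $\gamma<1$, $g_n\to g>0$ and $0<\mu_n\to\mu$. Any corresponding sequence of cycles, with any time origins, has a convergent subsequence. Either its periods are bounded and the limit is periodic or constant, or they diverge and the limit tends to equilibria as $t\to\pm\infty$. If $\mu>0$, the limit is $e_+$ or a cycle.
\end{lemma}

\subsection{Homoclinic Persistence and SNIC Bifurcations ($I=I_{rh}$)}

We first show that cycles cannot be small near rheobase. The barrier below is in the spirit of the super-explosion arguments of Roberts and Glendinning \cite{RG}, where an unstable node also forces a large cycle.

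Fix $g_0\in(\bar g,g^*]$. At $g_0$ we have $D(0)<0$. Choosing first $k$ large and then $\delta>0$ small, we obtain
\begin{equation}\label{bar}
m(\delta)>0,\qquad B:=D(\delta)+\frac{\gamma m'(\delta)}{k}+(2+\gamma)k\delta+2k(1+k)\delta<0 .
\end{equation}
These inequalities persist for $g$ near $g_0$, and they imply $D(\delta)<0$. For $0\le\mu<m(\delta)$, the equilibrium $e_+$, when it exists, has $r_+<\delta$ and is a source.

Let $0<\mu<m(\delta)$. The Poincar\'e--Bendixson theorem holds for continuous planar fields: a bounded forward solution that stays away from equilibria either intersects itself or has a cycle as its limit set \cite[Chapter VII, Theorem 4.1]{Hartman}. In both cases there is a cycle. Since the only equilibrium is a source, cycles exist.

By \eqref{ext}, every cycle passes through $x=r_+$ with $\dot x>0$. From then on, $\dot x>k(x-r_+)$ for as long as $x\le\delta$. Indeed, at a first time of equality we would have $0<\dot x\le k\delta$, $R\le(1+k)\delta$ and $m(x)-\mu\le m'(\delta)\dot x/k$. Then \eqref{osc} would give
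\[
2R(\ddot x-k\dot x)\ge-B\dot x>0,
\]
which is the wrong sign for a first zero of $\dot x-k(x-r_+)$. Hence every cycle has $\max x>\delta$.

Next set $\mu=0$ and consider the wedge $W=\{y>(g/g^*)x\}$. Concavity gives $H<0$ in $W$. There $x$ and $y$ decay like $e^{-t}$ and $e^{-\gamma t}$, so a solution that enters $W$ stays in it and tends to the origin.

For $g$ near $g_0$, every complete solution with $x(0)\ge\delta$ enters $W$. Otherwise (i) gives a complete solution at $g_0$ with $x(0)\ge\delta$ and $y\le(g_0/g^*)x\le x$ at all times. On it $u$ is non-decreasing. By (ii) it tends at both ends to the origin, the only equilibrium. Thus $u\equiv0$ and $x\equiv0$, a contradiction.

Finally, fix such a $g$ and take cycles with $\mu_n\downarrow0$, timed so that $x$ is largest at $t=0$. Any limit has $x(0)\ge\delta$, enters $W$, and tends to the origin as $t\to\infty$. It is not periodic, so the periods diverge. For large $n$ the cycles visit both $\{H<0\}$ and $\{H>0\}$. By Lemma~\ref{lim} the limit also tends to an equilibrium as $t\to-\infty$. By (iii) this is not the source $e_+$, so it is the origin. Since $g_0\in(\bar g,g^*]$ was arbitrary, we conclude:

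\begin{proposition}\label{hom}
Let $\tau_w>\tau_s$. There is $g_1>g^*$ such that the following holds for each $g\in(\bar g,g_1)$. For $I$ slightly above $I_{rh}$, cycles exist and all of them cross $\Sigma$. Along any sequence of cycles with $I\downarrow I_{rh}$ the periods diverge. After time shifts, a subsequence converges locally uniformly in $t$ to a non-constant orbit homoclinic to the origin.
\end{proposition}

These are the homoclinic orbits of the bifurcations that \cite{NC14} names homoclinic persistence BEB (for $g<g^*$) and SNIC BEB (saddle-node on an invariant circle, for $g>g^*$).

\subsection{Cycles at the Hopf Boundary Equilibrium Bifurcation ($g\downarrow\bar g$)}

Fix $\mu_0>0$, and take cycles with $g_n\downarrow\bar g$ and $\mu_n\le\mu_0$. By Proposition~\ref{none} we may assume $0<\mu_n\to\mu$. The limiting system has one equilibrium, so by Lemma~\ref{lim} and Proposition~\ref{none} every limit is constant. If $\mu>0$ that equilibrium is a sink, contrary to (iii). So $\mu=0$. As the time origins were arbitrary, the cycles shrink to the origin.

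Now fix $g$ slightly above $\bar g$, and let $\mu_{LC}$ be the supremum of the $\mu\le\mu_0$ for which a cycle exists. We have just shown that $\mu_{LC}\to0$ as $g\downarrow\bar g$, so we may assume $\mu_{LC}<\mu_0$. By Proposition~\ref{sub}, $\mu_{LC}>\mu_{AH}$. Thus $e_+$ is a sink at $\mu_{LC}$, and Lemma~\ref{lim} and (iii) show that the supremum is attained.

It remains to find a grazing cycle, that is, one with $\min H=0$. By Proposition~\ref{hom}, choose $\mu_1\in(0,\mu_{AH})$ at which all cycles cross $\Sigma$. Suppose there is no grazing cycle for $\mu\in[\mu_1,\mu_0]$. Call a cycle smooth if it lies in the convex region $\{H>0\}$. Smooth cycles surround $e_+$ and are nested. By Lemma~\ref{lim} and our supposition, a limit of smooth cycles is a smooth cycle or $e_+$.

We may therefore define $K_\mu$ as the closed disc bounded by the outermost smooth cycle, or as $\{e_+\}$ if there is none. For the same reason, each neighbourhood of $K_\mu$ contains $K_{\mu'}$ for all $\mu'$ near $\mu$. The set $K_\mu$ is either attracting or repelling. This is clear for a hyperbolic equilibrium, and in the other cases the return map has no fixed point just outside $K_\mu$.

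Each alternative is open in $\mu$. If $K_\mu$ attracts, it has a compact trapping neighbourhood in the firing region. For $\mu'$ near $\mu$ this still traps, and contains $K_{\mu'}$ in its interior. By the Poincar\'e--Bendixson theorem every orbit in it accumulates on $K_{\mu'}$, so $K_{\mu'}$ cannot repel. The repelling case follows by reversing time. But $K_{\mu_1}$ is a source and $K_{\mu_0}$ is a sink, which contradicts the connectedness of $[\mu_1,\mu_0]$. We have proved:

\begin{proposition}\label{graze}
Let $\tau_w>\tau_s$, fix $I_0>I_{rh}$, and consider currents $I\le I_0$. For each $g>\bar g$ close enough to $\bar g$, there is a largest current $I_{LC}$ at which a cycle exists, and $I_{LC}>I_{AH}$. A grazing cycle exists at some current in $(I_{rh},I_{LC}]$. As $g\downarrow\bar g$, we have $I_{LC}\to I_{rh}$, and all these cycles shrink to the origin.
\end{proposition}

\section{Discussion}

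The bifurcations of equilibria are all visible in \eqref{char}. Its three coefficients vanish at the boundary equilibrium, Hopf and saddle-node bifurcations respectively. The three pairs give the two non-smooth co-dimension 2 points and the BT points, and the triple gives the co-dimension 3 point. Concavity makes each coefficient increasing in the firing rate, which is why the equilibria never have to be computed. It also makes Theorem~\ref{main} exact for the AdEx and quartic models, which \cite{NC14} treats by truncation. Like the analysis there, it concerns the reduced system \eqref{mf} and not the underlying network.

Section 5 confirms part of the numerical picture of \cite{NC14}. We claim no priority for these supplementary statements over the expanded version \cite{NC16}, which to our recollection also examines the first Lyapunov coefficient. Several numerical observations of \cite{NC14} are not proved here. They are the number and stability of the non-smooth cycles, the description of grazing and of $I_{LC}$ as single non-degenerate bifurcation curves, and the global co-dimension 2 point at which the SNIC BEB appears to end.

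\end{document}
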